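# Multi-Label Classification by Clashing Needs $K^{\Theta(1/\Delta^2)}$ Regions in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multi-label classifiers that divide the document space into regions and attach one set of labels to each region. The clashing system of Ñanculef, Flaounas and Cristianini works this way, with one region for each of its $K$ labels. We ask how many regions are needed when documents are unit vectors and every label is linearly separable with a gap $\Delta$.

For each fixed $\Delta\le 1/8$ and infinitely many $K$, we construct such a problem on which every classifier with at most $\max\{K,K^{1/(128\Delta^2)}\}$ regions has micro- and macro-averaged F measures tending to zero. This holds whatever the shape of the regions and however they are learned. Conversely, for fixed $\alpha>1/\Delta^2$, $K^\alpha$ regions suffice to make both measures tend to one.

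A second construction shows that, for any fixed power of $K$ as the number of regions and any $\eta>0$, both measures can be at most $K^{-1/2+\eta}$ at a sufficiently small constant gap. For the micro average the exponent $1/2$ is optimal. The results are worst-case and asymptotic in $K$.

## 1. INTRODUCTION

A classifier for a fast stream of documents must choose a set of labels for each document with little time and memory. One economical design sends the document to one of a few regions and returns the labels that are common there. Ñanculef et al. (2016) call this *clashing*. They keep one centroid per label and report F measures competitive with those of one linear classifier per label.

Their analysis bounds the error added by hashing the documents, relative to the same classifier in the full word space. It does not bound the error of that classifier. One may hope to reduce it with better prototypes, better thresholds or more regions.

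In this paper we determine how far such changes can go. We consider only problems that linear classifiers solve perfectly, so that any loss is caused by the use of regions.

*1.1. Context of this Research*

*1.1.1. Classifiers with Few Outputs*

A clashing system with $N$ regions can return at most $N$ different label sets at a given time. The same is true of a decision tree with $N$ leaves and one label set per leaf (Read et al., 2012). It is also true of the label powerset and nearest neighbor methods trained on $N$ examples. Binary relevance, which decides each label separately, has no such limit (Tsoumakas et al., 2010). Our lower bounds use only this count of outputs.

*1.1.2. Counting Label Sets under a Margin*

Classical arguments settle the case of exact prediction. With gap $\Delta$, at most $4/\Delta^2$ labels can be shattered, so the Sauer–Shelah lemma allows $O(K^{4/\Delta^2})$ label sets (see Anthony and Bartlett, 1999). In the other direction, documents made of $s=\lfloor1/\Delta^2\rfloor$ independent topics have on the order of $K^s$ label sets.

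The F measure, however, gives partial credit. In the topic example, naming one correct label takes only $K$ regions and earns a micro F measure of $2/(s+1)$, however large $K$ is. These arguments therefore leave open whether a fixed gap guarantees a fixed positive F measure with one region per label.

*1.2. Novelty and Contributions*

We show that it does not. In the worst case, keeping the F measure away from zero and driving it to one require the same power of $K$, up to an absolute factor in the exponent.

- For fixed $\Delta\le1/8$ and infinitely many $K$, both F measures can tend to zero for all classifiers with $\max\{K,K^{1/(128\Delta^2)}\}$ regions (Proposition 1).
- For any $\alpha\ge1$ and $\eta>0$ there is a constant gap at which, for infinitely many $K$, $K^\alpha$ regions can be held to $K^{-1/2+\eta}$. A micro F measure of order $K^{-1/2}$ is attainable with $K+1$ regions and no gap at all (Proposition 2).
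- For fixed $\alpha>1/\Delta^2$, $K^\alpha$ regions always make both measures tend to one. For the micro average this threshold is exact when $1/\Delta^2$ is an integer (Propositions 3 and 4).

*1.3. Practical Implications of this Research*

One perceptron per label stores $K$ vectors, as clashing does. On our streams its F measures tend to one, while those of clashing stay near zero. No change to the embedding, the term weights or the learning rule can close this difference. Combining several partitions can, and $\Theta(1/\Delta^2)$ of them are needed when each label has frequency at least $1/K$ (Corollary 1).

Our examples are very large: the smallest one built for Proposition 1 has $2^{976}$ labels. They rule out a general guarantee, but they do not contradict the experiments of Ñanculef et al. (2016).

*1.4. Organization of this paper*

Section 2 defines the problem and recalls two results from coding theory. Section 3 describes the hard streams, and section 4 states our results. Section 5 discusses further related work and section 6 concludes. The proofs are in the appendix.

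## 2. PROBLEM STATEMENT AND BACKGROUND

*2.1. Separable Multi-Label Problems*

A *problem* with $K$ labels is a distribution on finitely many unit vectors $\mathbf x$, called documents, each with a label set $T(\mathbf x)\subseteq[K]$. Every label has a positive frequency $p_j=\Pr(j\in T)$. The problem has *gap* $\Delta$ if each label $j$ has a unit vector $\mathbf w_j$ and a number $\theta_j$ such that

$$\langle \mathbf w_j,\mathbf x\rangle\ge\theta_j+\Delta\ \text{ if } j\in T(\mathbf x),\qquad \langle \mathbf w_j,\mathbf x\rangle\le\theta_j\ \text{ otherwise.}\tag{1}$$

The gap is twice the usual margin. On any stream from such a problem, a perceptron with a bias term makes $O(1/\Delta^2)$ mistakes per label (Novikoff, 1962).

*2.2. Regions and Performance Measures*

A classifier *with $N$ regions* is any map $B$ from documents to label sets that takes at most $N$ values. Put $a_j=\Pr(j\in T\cap B)$ and $b_j=\Pr(j\in B)$. The F measures are

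$$F^{\rm micro}=\frac{2\sum_j a_j}{\sum_j(p_j+b_j)},\qquad F^{\rm macro}=\frac1K\sum_j\frac{2a_j}{p_j+b_j}.\tag{2}$$

An *online* classifier with $N$ regions chooses such a map in each round, using the earlier documents and labels. Its *cumulative* F measures are given by (2) with observed frequencies in place of probabilities.

*2.3. Codes with Multiplication*

An *$(n,g)$-code family* over a finite field $\mathbb F$ consists of a commutative $\mathbb F$-algebra $R$ without zero divisors, subspaces $R_0\subseteq R_1\subseteq\cdots$ of $R$, and $\mathbb F$-algebra homomorphisms $e_1,\dots,e_n:R\to\mathbb F$. We require that

1. $1\in R_0$ and $R_aR_b\subseteq R_{a+b}$;
2. $h+1-g\le\dim R_h\le h+1$;
3. a nonzero $y\in R_h$ has $e_i(y)=0$ for at most $h$ indices $i$.

Polynomials form an $(|\mathbb F|,0)$-code family: $R_h$ contains those of degree at most $h$, and the $e_i$ are the evaluations at the elements of $\mathbb F$. We will need many low-degree polynomials that take few values.

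**Theorem 1** (Guruswami and Rudra, 2006). *Let $q$ be a prime power and $Q=q^m$. At least $q^{2^m}$ polynomials over $\mathbb F_Q$ of degree at most $(Q-1)/(q-1)$ map $\mathbb F_Q$ into $\mathbb F_q$.*

A function field of genus at most $g$ with distinct rational places $P_0,\dots,P_n$ also gives an $(n,g)$-code family. Here $R_h$ is the Riemann–Roch space $L(hP_0)$, $R$ is the union of these spaces, and $e_i$ is evaluation at $P_i$ (Stichtenoth, 2009, chapters 1 and 2). This allows $n$ to grow while the field stays fixed.

**Theorem 2** (Garcia and Stichtenoth, 1996). *For every prime power $\ell$ and every $m\ge1$, there is a function field over $\mathbb F_{\ell^2}$ with genus at most $\ell^m$ and more than $(\ell-1)\ell^m$ rational places.*

## 3. THE HARD STREAMS

A hard document must carry many labels, and it must be difficult to guess even a few of them together. Each label must nevertheless have a constant correlation with the document. We meet both demands by letting documents encode polynomials and labels encode points on their graphs.

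*3.1. Words and Labels*

Fix an $(n,g)$-code family and positive integers $d,u,a,t$ with

$$h:=a+(t-1)u\le n/2.\tag{3}$$

Fix also a set $C\subseteq\mathbb F^d$ and a set $\mathcal Z\subseteq (R_u)^d$ of $k$ points. We require $e_i(z)\in C$ for all $z\in\mathcal Z$ and all $i$, where $e_i$ acts on each coordinate.

The words are the triples in $[n]\times C\times\mathbb F$. The labels are the pairs $(z,y)\in\mathcal Z\times R_h$, so $K=k|R_h|$. The label $(z,y)$ has the $n$ *keywords* $(i,e_i(z),e_i(y))$, $i\in[n]$.

*3.2. The Document Generator*

---
**Algorithm 1:** Drawing a labelled document.

1. Draw a polynomial $f$ in $d$ variables of total degree less than $t$, with independent coefficients. The constant coefficient is uniform in $R_h$ and the others are uniform in $R_a$.
2. For each $i\in[n]$, form a polynomial $f_i$ over $\mathbb F$ by applying $e_i$ to the coefficients of $f$.
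3. Write the words $(i,c,f_i(c))$ for all $i\in[n]$ and $c\in C$. Let $\mathbf x$ be their indicator vector, scaled to unit length.
4. Output $\mathbf x$ with the labels $T=\{(z,f(z)):z\in\mathcal Z\}$.
---

By property 1, $f(z)\in R_h$, so step 4 produces valid labels. The number of words in a document is $n|C|$, which does not grow with the number $k$ of its labels. This is why the gap can stay fixed as $k$ grows.

## 4. THEORETICAL ANALYSIS

*4.1. Labels that are Hard to Guess Together*

Our first result turns a bound on the co-occurrence of labels into a bound on the F measures.

**Lemma 1.** *Suppose that every document has $k$ labels, all labels have the same frequency, and any $t$ distinct labels occur together with probability at most $\pi^t$, where $\pi>0$. Then every classifier with $N$ regions satisfies*

$$\max\{F^{\rm micro},F^{\rm macro}\}\le \frac{2t}{k}+2\pi(kN)^{1/t}.\tag{4}$$

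*On a stream of independent documents, the same bound holds almost surely for the limit superior of the cumulative F measures of any online classifier with $N$ regions.*

The next lemma shows that our streams meet these conditions and are separable.

**Lemma 2.** *The problem generated by Algorithm 1 satisfies the conditions of Lemma 1 with $\pi=1/|R_a|$, and it has gap $1/(2\sqrt{|C|})$. A document contains all the keywords of each of its labels, and at most half of the keywords of any other label. Every word occurs with probability $1/|\mathbb F|$.*

All words thus have the same population IDF, so the normalized TF and TF-IDF representations coincide.

*4.2. Lower Bounds on the Number of Regions*

Our main result uses the polynomials of Theorem 1.

**Proposition 1.** *Let $0<\Delta\le1/8$ and $\beta=1/(4\log_2(1/\Delta))$. For infinitely many $K$ there is a problem with $K$ labels and gap $\Delta$ on which every classifier with*

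$$N\le\max\{K,\ K^{1/(128\Delta^2)}\}$$

*regions has both F measures at most $2^{-(\log_2K)^\beta}$.*

Theorem 2 gives a faster decay, at the price of a smaller gap.

**Proposition 2.** *(a) For all $\alpha\ge1$ and $\eta>0$ there is $\Delta>0$ with the following property. For infinitely many $K$ there is a problem with $K$ labels, $O(\log K)$ words and gap $\Delta$ on which every classifier with at most $K^\alpha$ regions has both F measures at most $K^{-1/2+\eta}$.*

*(b) Every problem with $K$ labels, separable or not, has a classifier with $K+1$ regions and $F^{\rm micro}\ge2/(1+\sqrt K)$.*

Both lower bounds come from Lemma 1, so they also apply to online classifiers. In both, every label has frequency $k/K\ge1/K$.

*4.3. Matching Upper Bounds*

The exponent in Proposition 1 is optimal up to the factor 128.

**Proposition 3.** *Let $\Delta>0$ and $\alpha>1/\Delta^2$. There is $c>0$ such that, for all large $K$, every problem with $K$ labels and gap $\Delta$ has a classifier with at most $K^\alpha$ regions and both F measures at least $1-K^{-c}$.*

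*If all frequencies are at least $1/K$, the regions can be nearest-prototype cells, after appending a zero coordinate to the documents. Each region can then return the labels whose conditional probability in it exceeds $1/2$.*

The second statement uses the mapper and prediction rule of clashing, with exact region statistics and random prototypes. The topic example of section 1.1.2 shows that the threshold is exact for the micro average when $1/\Delta^2$ is an integer.

**Proposition 4.** *Let $0<\Delta\le1$, $s=\lfloor1/\Delta^2\rfloor$ and $\alpha<s$. As $K\to\infty$ through multiples of $s$, there are problems with gap $\Delta$ on which every classifier with at most $K^\alpha$ regions has $F^{\rm micro}\le 2s/(2s+1)+o(1)$.*

*4.4. Beyond a Single Partition*

Suppose a system keeps $r$ nearest-prototype partitions with $K$ prototypes each. It predicts by an arbitrary function of the $r$ cells that contain the document.

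**Corollary 1.** *Fix $\Delta\le1/8$ and $r$, and consider problems with gap $\Delta$ and all frequencies at least $1/K$. If $r\le1/(128\Delta^2)$, there is a sequence of such problems on which both F measures of every such system tend to zero. If $r>1/\Delta^2$, every such problem has a system with both measures $1-o(1)$ as $K\to\infty$.*

## 5. ADDITIONAL RELATED WORK

*Multi-label Classifiers.* Hsu et al. (2009) compress $s$-sparse label vectors into $O(s\log K)$ real predictions. Waegeman et al. (2014) bound the loss in F measure caused by optimizing other criteria, and Zhang (2026) bounds the dimension of convex surrogates calibrated for it. These works concern resources other than the number of outputs. We know of no earlier example with a fixed gap in which an arbitrary fixed power of $K$ regions gives vanishing F measure.

*Margins and Communication.* Large margins are closely tied to cheap randomized communication (Linial and Shraibman, 2009). In that language, Lemma 2 tests the identity $f(z)=y$ at one random position of a code. Chattopadhyay et al. (2019) test an integer identity modulo a random prime in the same way, and Rubinstein (2018) uses algebraic-geometry codes to create gaps between distances. A preprint of Goh and Hatami (2026), cited here from memory, uses number fields to obtain point–line incidences of constant communication cost. Our use of function fields is analogous.

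*Random Partitions.* Assigning a vector to the Gaussian direction with the largest inner product is the rounding rule of Frieze and Jerrum (1997). Proposition 3 uses this partition, with an asymmetric threshold to obtain the exact exponent.

## 6. CONCLUSIONS

*Contributions.* For a fixed gap $\Delta\le1/8$, the worst-case number of regions needed for any fixed F measure in $(0,1)$ is $K^{\Theta(1/\Delta^2)}$, with the lower bound holding for infinitely many $K$. The constants in the exponent do not depend on the target. One region per label, as in clashing, guarantees no positive F measure even at gap $1/8$.

*Future Work.* We have not found the exact exponent at which the worst-case F measure leaves zero. We also do not know whether it can be polynomially small in $K$ when the exponent has order $1/\Delta^2$. Examples with realistic numbers of labels would help to assess the effect in applications.

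## APPENDIX (PROOFS)

*Proof.* (Lemma 1). Put $\rho=\pi(kN)^{1/t}$. For a fixed nonempty label set $S$, let $Y=|T\cap S|$. Counting ordered $t$-tuples of distinct labels of $S$ gives

$$E[Y(Y-1)\cdots(Y-t+1)]\le(\pi|S|)^t.$$

The product is nonnegative, and it exceeds $(\rho|S|)^t$ whenever $Y>t-1+\rho|S|$. By Markov's inequality, this event has probability at most $(\pi/\rho)^t=1/(kN)$.

Fix $J\subseteq[K]$. The set $B\cap J$ takes at most $N$ values. By a union bound over its nonempty values,

$$|T\cap B\cap J|\le t-1+\rho|B\cap J|$$

except with probability at most $1/k$. The left side never exceeds $k$, so taking expectations gives

$$\sum_{j\in J}(a_j-\rho b_j)\le t\qquad\text{for every }J\subseteq[K].\tag{5}$$

Since $\sum_jp_j=k$, the choice $J=[K]$ gives

$$F^{\rm micro}\le\frac{2t+2\rho\sum_jb_j}{k+\sum_jb_j}\le\frac{2t}k+2\rho.$$

The choice $J=\{j:a_j>\rho b_j\}$ gives $\sum_j(a_j-\rho b_j)_+\le t$. Since $p_j=k/K$,

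$$F^{\rm macro}\le\frac1K\sum_j\left(\frac{2(a_j-\rho b_j)_+}{k/K}+2\rho\right)\le\frac{2t}k+2\rho.$$

For an online classifier, (5) holds in each round for the probabilities conditional on the past. Being linear, it holds for their averages over the rounds, and so does (4). By the strong law for bounded martingale differences, the observed frequencies differ from these averages by $o(1)$ almost surely. The denominators in (2) are bounded away from zero, so the cumulative measures exceed the bound (4) by at most $o(1)$. □

*Proof.* (Lemma 2). Each document has one label for each $z\in\mathcal Z$, hence $k$ labels. The constant coefficient of $f$ is uniform in $R_h$ and independent of the others. Thus $f(z)$ is uniform in $R_h$, and every label has frequency $1/|R_h|$. Since $1\in R_h$, the linear map $e_i:R_h\to\mathbb F$ is onto. Thus $f_i(c)$ is uniform in $\mathbb F$, and every word has probability $1/|\mathbb F|$.

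Consider $t$ distinct labels $(z_1,y_1),\dots,(z_t,y_t)$. If two share a point, they never occur together, so assume that the points are distinct.

Work over the fraction field of $R$. For $l\ne j$, some affine function vanishes at $z_l$ and equals one at $z_j$. The product of these functions over $l\neq j$ has degree less than $t$, equals one at $z_j$ and vanishes at the other points. Hence the matrix of values at $z_1,\dots,z_t$ of the monomials of degree less than $t$ has rank $t$.

Choose $t$ monomials that give an invertible submatrix, and condition on the coefficients of all the others. At most one choice of the remaining $t$ coefficients satisfies $f(z_j)=y_j$ for all $j$. Each of these coefficients is uniform on at least $|R_a|$ values. The labels therefore occur together with probability at most $|R_a|^{-t}$.

Finally, $f_i(e_i(z))=e_i(f(z))$ because $e_i$ is a homomorphism. The $i$-th keyword of $(z,y)$ is thus in the document exactly when $e_i(f(z)-y)=0$. This holds for all $i$ if $y=f(z)$. Otherwise $f(z)-y$ is a nonzero element of $R_h$, and it holds for at most $h\le n/2$ indices.

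Let $\mathbf w$ be the indicator vector of the keywords, divided by $\sqrt n$. A document has $n|C|$ words, so $\langle\mathbf w,\mathbf x\rangle$ is the number of keywords present divided by $n\sqrt{|C|}$. It equals $1/\sqrt{|C|}$ when the label applies and is at most half of that otherwise. □

*Proof.* (Proposition 1). Let $q$ be the largest power of two not exceeding $1/(4\Delta^2)$. Then $q\ge16$ and $q>1/(8\Delta^2)$. For $m\ge2$, use the polynomial code family over $\mathbb F_Q$, where $Q=q^m$, with

$$n=Q,\quad d=1,\quad C=\mathbb F_q,\quad u=\frac{Q-1}{q-1},\quad t=\frac q4,\quad a=tu.$$

Then $h=(2t-1)u\le(q-1)u/2<n/2$, so (3) holds. Let $\mathcal Z$ consist of $k=q^{2^m}$ polynomials from Theorem 1. By Lemma 2 the gap is $1/(2\sqrt q)\ge\Delta$.

Since $u\ge q^{m-1}\ge2^m$, we have $k\le Q^u$. Hence

$$K=kQ^{h+1}\le Q^{2tu+1}\le|R_a|^2,$$

and so $\pi\le K^{-1/2}$. Also

$$t/2-1\ge q/16\ge\max\{1,\ 1/(128\Delta^2)\},$$

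so the hypothesis gives $N\le K^{t/2-1}$. Using $h\ge tu$, we obtain

$$\pi(kN)^{1/t}\le(k/K)^{1/t}=Q^{-(h+1)/t}\le Q^{-u}\le1/k.$$

By Lemma 1, both F measures are at most

$$(2t+2)/k\le q^{1-2^m}\le2^{-2^m}.$$

It remains to express this in terms of $K$. We have $2tu=h+u<Q$, and therefore

$$\log_2K\le Q\log_2Q\le Q^2=(2^m)^{2\log_2q}\le(2^m)^{1/\beta}.$$

Thus $2^m\ge(\log_2K)^\beta$. Letting $m$ grow gives infinitely many $K$. □

*Proof.* (Proposition 2). (a) Fix an integer $t\ge(\alpha+2)/\eta$ and put $d=t^2$. Fix a prime power $\ell\ge2(d+2t)$ and put $q=\ell^2$. For each $g=\ell^m$, Theorem 2 gives an $(n,g)$-code family over $\mathbb F_q$ with $n=(\ell-1)g$. Take

$$C=\mathbb F_q^d,\qquad u=2g,\qquad a=(d+1)g.$$

Then $h=(d+2t-1)g\le n/2$. Since $\dim R_u>g$, we can choose $\mathcal Z$ with exactly $k=q^{dg}$ points.

By Lemma 2 the gap is $\Delta=1/(2\ell^d)$, which depends only on $\alpha$ and $\eta$. The number of words is $nq^{d+1}=O(g)$, which is $O(\log K)$ because $K\ge k$.

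Property 2 gives $|R_a|\ge k$ and $|R_h|\le q^{(d+2t)g}$. Hence $\pi\le1/k$ and $K\le k^{2+2/t}$, and the latter implies $1/k\le K^{-1/2+1/(2t)}$. Since $kN\le K^{\alpha+1}$, Lemma 1 bounds both measures by

$$\frac2k\left(t+K^{(\alpha+1)/t}\right)\le(2t+2)\,K^{-1/2+(\alpha+3/2)/t}.$$

For large $m$ we have $2t+2\le K^{1/(2t)}$, so the bound is at most $K^{-1/2+\eta}$.

(b) Let $\kappa=E[\,|T|\mid T\ne\emptyset\,]$. Consider two classifiers that return $\emptyset$ when $T=\emptyset$. On the other documents, the first returns the smallest element of $T$ and the second returns all $K$ labels. Each has at most $K+1$ regions. Their micro F measures are $2/(1+\kappa)$ and $2/(1+K/\kappa)$, and $\min\{\kappa,K/\kappa\}\le\sqrt K$. □

*Proof.* (Proposition 3). Choose $c>0$ with $\sqrt{1+2c}+\sqrt{2c}<\Delta\sqrt\alpha$. Put

$$\epsilon=K^{-2c},\quad s_1=\sqrt{2\ln(K/\epsilon)},\quad s_2=\sqrt{2\ln(1/\epsilon)},\quad N=\lfloor K^\alpha\rfloor-1.$$

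We use two facts about the maximum $M$ of $N$ independent standard normal variables. Its mean is $\mu=(1+o(1))\sqrt{2\ln N}$. By Gaussian concentration, $Ee^{\lambda(M-\mu)}\le e^{\lambda^2/2}$ for all real $\lambda$ (Boucheron et al., 2013, Theorem 5.5). The first fact gives $\mu\Delta\ge s_1+s_2$ for large $K$.

Draw independent standard Gaussian vectors $\mathbf g_1,\dots,\mathbf g_N$. Send $\mathbf x$ to the region $i$ that maximizes $\langle\mathbf g_i,\mathbf x\rangle$. This is a nearest-prototype rule if we give each $\mathbf g_i$ an extra coordinate that makes all their lengths equal. Let region $i$ return

$$B_i=\{j:\langle\mathbf w_j,\mathbf g_i\rangle>\mu\theta_j+s_1\}.$$

Fix $\mathbf x$. The winning index depends only on the components of the $\mathbf g_i$ along $\mathbf x$. The winning vector is therefore $\mathbf g^*=M\mathbf x+\mathbf g^\perp$, where $\mathbf g^\perp$ is standard Gaussian on $\mathbf x^\perp$ and independent of $M$. With $v=\langle\mathbf w_j,\mathbf x\rangle$, define

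$$\xi=\langle\mathbf w_j,\mathbf g^*\rangle-\mu v=(M-\mu)v+\langle\mathbf w_j,\mathbf g^\perp\rangle.$$

Then

$$Ee^{\lambda\xi}\le e^{\lambda^2v^2/2}\,e^{\lambda^2(1-v^2)/2}=e^{\lambda^2/2}.\tag{6}$$

By (1), a false positive for $j$ requires $\xi>s_1$. A false negative requires $\xi\le s_1-\mu\Delta\le-s_2$. By (6) and the Chernoff bound, these events have probabilities at most $\epsilon/K$ and $\epsilon$ respectively.

Let $\mathrm{err}_j=p_j+b_j-2a_j$ be the probability, over documents, of an error on label $j$. We obtain $E\,\mathrm{err}_j\le2\epsilon p_j$ in one of two ways.

- If all $p_j\ge1/K$, then $E\,\mathrm{err}_j\le\epsilon p_j+\epsilon/K\le2\epsilon p_j$. Replacing each $B_i$ by the majority labels of its region cannot increase any $\mathrm{err}_j$.
- In general, move every document that receives a false positive to one extra region that returns $\emptyset$. A given document is moved with probability at most $\epsilon$. No false positives remain, and each true label is missed with probability at most $2\epsilon$.

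By (2),

$$(1-F^{\rm micro})+(1-F^{\rm macro})\le\frac{\sum_j\mathrm{err}_j}{\sum_jp_j}+\frac1K\sum_j\frac{\mathrm{err}_j}{p_j}.$$

The right side has expectation at most $4\epsilon$, which is at most $K^{-c}$ for large $K$. Some choice of the Gaussian vectors attains this bound. □

*Proof.* (Proposition 4). Split $K$ words into $s$ equal groups. A document contains one uniform word from each group, chosen independently, and its labels are its words. The coordinate vectors give gap $1/\sqrt s\ge\Delta$.

There are $(K/s)^s$ equally likely label sets, so $\Pr(B=T)\le K^\alpha/(K/s)^s=o(1)$. Hence $\sum_j\mathrm{err}_j\ge1-o(1)$. Since $\sum_ja_j\le s$,

$$F^{\rm micro}=\frac{2\sum_ja_j}{2\sum_ja_j+\sum_j\mathrm{err}_j}\le\frac{2s}{2s+1}+o(1).\qquad\square$$

*Proof.* (Corollary 1). Such a system has at most $K^r$ outputs, so the first claim follows from Proposition 1.

For the second, draw $r$ independent Gaussian partitions with $K$ cells each. In the proof of Proposition 3, take $\alpha=r$ and replace $\mathbf g^*$ by the sum of the $r$ winning vectors divided by $\sqrt r$. This vector depends only on the $r$ cells. Replace $\mu$ by $\sqrt r$ times the expected maximum of $K$ standard normal variables, which is $(1+o(1))\sqrt{2r\ln K}$. By independence, (6) still holds. The case $p_j\ge1/K$ of that proof then applies unchanged. □
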